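# On leader access in scalable multiplex networks rejecting polynomial disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplex protocols reject polynomial disturbances by stacking integral layers, each with its own directed graph. We ask which layers must be connected to the leader for the network to be scalable. We assume that every agent has at least one neighbour on each layer, and that the couplings are diffusive and monotone with uniformly bounded slopes. For integrator agents with bounded delays, and for agents with time-invariant Lipschitz error dynamics and no delays, we prove that a scalable protocol exists if and only if the largest distance $D$ to the leader on the *top* layer is bounded. The other layers may be disconnected and leaderless. The protocol is explicit, and its guaranteed convergence rate decays exponentially in $D$. For disturbances that include ramps, this order cannot be improved in general by linear nonnegative couplings: on oppositely oriented paths, bounded gains and bounded amplification of measurement errors force an exponentially slow mode.

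## 1. Introduction

A network is scalable when its response to initial errors and disturbances has bounds that do not depend on the number of agents. Xie and Russo [1] combined this requirement with the rejection of ramps by means of a multiplex architecture. Layer 0 acts on the agents, layer 1 feeds an integral into layer 0, and layer 2 feeds an integral into layer 1. Each layer has its own links, and agents need not be linked to a leader. In the formation designed in [1], however, every robot measures the leader on all three layers.

This raises the question of how much of that access is needed, and on which layers. One might expect layer 0 to need it most, since integral action is usually added to a loop that is already stable. We show instead that, if each agent measures some other node on each layer, only the top layer has to reach the leader.

**Related works.** The conditions of [1] were extended to polynomials of any degree in [2], and rejection under heterogeneous delays is studied in [3]. The conditions in [1,2] are sufficient ones, of diagonal dominance type. Although [2] notes that the layers may differ, it does not determine which topologies can be used. Two layers with different graphs appear in multiplex PI control [4] and in double integrator consensus [5,6]. In particular, [5] shows that undirected position and velocity graphs need not be connected. These results concern the convergence of a fixed network.

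On the negative side, consensus of order three or more, with fixed gains and a common graph, loses stability in large classes of growing networks [7]. Amplification along strings is studied in [8,9], and [10] treats identical agents with different position and velocity asymmetries. Our lower bound allows each gain to depend on the agent and on the size of the network, and concerns the convergence rate.

The work closest to our design is that of Pates [11], who bounds the amplification along a predecessor-following string by giving the vehicles geometrically separated bandwidths; see also the mistuning design in [12]. We borrow this idea. The string in [11] is a cascade, whereas independent layers create arbitrary feedback cycles, which we handle by a graph colouring.

**Statement of contributions.** Let the layers be $0,\dots,m$, and let $D$ be the largest distance to the leader on layer $m$.

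1. For arbitrary directed layers in which every agent has a neighbour, we give gains whose scalability estimate depends on the topology only through $D$. Lipschitz agents and heterogeneous time-varying delays are allowed if the product of the Lipschitz constant and the delay bound is small in terms of $D$ (Proposition 1).
2. For monotone diffusive couplings with bounded slopes and time-invariant Lipschitz error dynamics, we prove that bounded $D$ is necessary, even if every agent measures the leader on all other layers (Proposition 2).
3. For $m\ge2$, delay-free integrator agents and linear nonnegative couplings, we exhibit a topology whose best convergence rate, under fixed bounds on the gains and on error amplification, is $e^{-\Theta(D)}$ (Proposition 3). Without the bound on amplification, overshoot and settling time still cannot both be polynomial in $D$ (Corollary 2).

Section 5 applies the first two results to a formation for which the conditions of [1] fail for every choice of gains.

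## 2. Mathematical preliminaries

We write $|\cdot|_p$ for the $p$-norm and $\|w\|_\infty:=\max_i\sup_t|w_i(t)|_p$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $m$ and, where these appear, on the fixed parameters $\varepsilon,\kappa,\varphi$. Zeros are counted with multiplicity.

Let $\lambda>0$, and let $H$ be a proper rational function with poles in $\operatorname{Re}s<-\lambda$. We set
$$\|H\|_\lambda:=|H(\infty)|+\int_0^\infty e^{\lambda t}|\check H(t)|\,dt,$$
where $\check H$ is the impulse response of $H-H(\infty)$. This norm is submultiplicative and bounds $|H(s)|$ on $\operatorname{Re}s\ge0$.

We use two classical facts; see e.g. [13].

* **Two-constants theorem.** Let $U$ be analytic with $|U|\le M$ on a simply connected domain, and let $|U|\le M'\le M$ on a part $S$ of the boundary. Then $\log|U(s)|\le(1-\varpi)\log M+\varpi\log M'$, where $\varpi$ is the harmonic measure of $S$ at $s$.
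* **Jensen's bound.** Let $U$ be analytic on a bounded simply connected domain $\Omega$, with $U(s_0)\neq0$. Then $U$ has at most $C\log(\sup_\Omega|U|/|U(s_0)|)$ zeros in a compact set $S\subset\Omega$. Here $C$ depends only on $(\Omega,S,s_0)$ and is unchanged by dilations.

The next lemma is needed only in Section 4.3. It combines the inequality $|F(s)|\le F(|s|)$ with information on the zeros in a sector, an idea used for probability generating functions in [14].

**Lemma 1.** *Fix $\kappa\in(2,5/2]$ and $\varphi\in(\pi/\kappa,\pi/2)$. Let $F=1+O(s^3)$ be a polynomial with nonnegative coefficients and $F(1)\le e^\Lambda$, where $\Lambda\ge1$. Let $Z$ be the sum of $|\sigma|^{-\kappa}$ over the zeros $\sigma$ of $F$ with $|\sigma|\le1/4$ and $|\arg\sigma|\le\varphi$. Then*
$$\log F(r)\le C\big(\Lambda+Z^{2/\kappa}\Lambda^{1-2/\kappa}\big)r^2,\qquad 0<r\le1 .$$

*Proof.* Put $h=\log|F|$, so that $h(s)\le h(|s|)\le\Lambda$ on the unit disc. Jensen's formula gives
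$$\sum_{|\sigma|<1}\log\frac1{|\sigma|}\le\Lambda,\qquad\int_0^{2\pi}|h(e^{\mathrm i\vartheta})|\,d\vartheta\le4\pi\Lambda .$$
In particular, at most $\Lambda$ zeros have $|\sigma|\le1/4$.

Apply Green's formula to $h$ and $V(re^{\mathrm i\vartheta})=(r^{-\kappa}-r^\kappa)\sin\kappa\vartheta$ on the sector $r<1$, $0<\vartheta<2\pi/\kappa$. The vertex contributes nothing because $h=O(|s|^3)$. We obtain Carleman's formula
$$2\pi\sum_\sigma V(\sigma)=\kappa\int_0^1\big[h(r)-h(re^{2\pi\mathrm i/\kappa})\big](r^{-\kappa}-r^\kappa)\frac{dr}r+2\kappa\int_0^{2\pi/\kappa}h(e^{\mathrm i\vartheta})\sin\kappa\vartheta\,d\vartheta,$$
where the sum is over the zeros in the sector. The first integrand is nonnegative, so the right side is at least $-C\Lambda$.

The positive terms $V(\sigma)$ add up to at most $Z+C\Lambda$, because $V(\sigma)\le C\log(1/|\sigma|)$ for $1/4<|\sigma|<1$. Zeros with $|\sigma|\le1/4$ and $\varphi\le\arg\sigma\le3\pi/4$ have $V(\sigma)\le-c|\sigma|^{-\kappa}$. Let $\mathcal Z$ be the set of zeros with $|\sigma|\le1/4$ and $|\arg\sigma|\le3\pi/4$. Conjugate symmetry and Hölder's inequality give
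$$\sum_{\mathcal Z}|\sigma|^{-\kappa}\le C(\Lambda+Z),\qquad\sum_{\mathcal Z}|\sigma|^{-2}\le C(\Lambda+Z)^{2/\kappa}\Lambda^{1-2/\kappa}.\tag{1}$$

Now let $h_1(s)=h(s)-\sum_{|\sigma|\le1/4}\log|1-s/\sigma|$. It is harmonic for $|s|<1/4$, vanishes at $0$, and is at most $\Lambda$ on the unit disc by the maximum principle. The Borel–Carathéodory inequality yields $|h_1(r)-h_1'(0)r|\le C\Lambda r^2$ for $r\le1/8$. Since $h'(0)=0$, writing $z=-r/\sigma$ gives
$$h(r)=\sum_{|\sigma|\le1/4}\big(\log|1+z|-\operatorname{Re}z\big)+h_1(r)-h_1'(0)r .$$
Each summand is at most $|z|^2/2$. If $\sigma\notin\mathcal Z$, then $|\operatorname{Im}z|\le x:=\operatorname{Re}z$, so $|1+z|^2\le1+2x+2x^2\le e^{2x}$ and the summand is nonpositive. Thus (1) proves the claim for $r\le1/8$. For $r\ge1/8$ it follows from $h\le\Lambda$. ∎

## 3. Statement of the control problem

As in [1,2], agent $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb R^n$ and obeys, for $t\ge0$,
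$$\dot x_i=f_i(x_i,t)+u_i+\bar d_i+w_i,\qquad u_i=h_{i,0}+r_{i,1},\qquad\dot r_{i,k}=h_{i,k}+r_{i,k+1}\quad(1\le k\le m).$$
Here $m\ge1$ and $r_{i,m+1}=0$. The disturbance $\bar d_i$ is a polynomial in $t$ of degree at most $m-1$, and the residual $w_i$ is bounded and piecewise continuous. Ramps correspond to $m=2$.

Let $x_i^*$ be the desired solution, with $\dot x_i^*=f_i(x_i^*,t)$. Put $e_i=x_i-x_i^*$, $\zeta_{i,k}=r_{i,k}+\bar d_i^{(k-1)}$ and $\tilde f_i(e_i,t)=f_i(x_i^*+e_i,t)-f_i(x_i^*,t)$. Then
$$\dot e_i=\tilde f_i(e_i,t)+h_{i,0}+\zeta_{i,1}+w_i,\qquad\dot\zeta_{i,k}=h_{i,k}+\zeta_{i,k+1},\qquad\zeta_{i,m+1}=0.\tag{2}$$

Node $0$ represents the leaders, and $e_0\equiv0$. On layer $k$, agent $i$ measures its offset errors relative to a set $\mathcal N_{i,k}\subset\{0,\dots,N\}\setminus\{i\}$. The couplings are
$$h_{i,k}(t)=\sum_{j\in\mathcal N_{i,k}}\psi_{ijk}\big((e_j-e_i)(t-\tau_{ijk}(t))\big).\tag{3}$$
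The delays are piecewise continuous with values in $[0,\tau_{\max}]$, and initial histories are continuous. Each $\psi_{ijk}:\mathbb R\to\mathbb R$ acts entrywise, is nondecreasing and vanishes at $0$. The protocol is *$K$-admissible* if, for every $i$ and $k$, the Lipschitz constants of the $\psi_{ijk}$ sum to at most $K$.

We make two standing assumptions.

* **A1.** $\mathcal N_{i,k}\ne\emptyset$ for all $i$ and $k$.
* **A2.** Each $\tilde f_i$ is globally $L$-Lipschitz in $e_i$ for the norm $|\cdot|_p$.

We call layer $m$ the *top* layer, and the others *lower* layers. Let $\operatorname{dist}(i)\in\{1,2,\dots,\infty\}$ be the least number of steps from $i$ to $0$, where a step moves from an agent $j$ to a node of $\mathcal N_{j,m}$. The *depth* of the network is $\max_i\operatorname{dist}(i)$.

**Remark 1.** The linear and hyperbolic tangent couplings used for the robots in [1] have the form (3). Assumption A1 imposes no connectivity. For example, a lower layer may consist of isolated pairs of agents that measure each other.

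### 3.1 Control goal

We state the scalability property of [1,2] for a family of networks with common $m$, $L$ and $\tau_{\max}$.

**Definition 1.** A family of closed loops (2)–(3) is *$\mathcal L^p_\infty$-Input-to-State Scalable*, or simply *scalable*, if there are $\alpha,\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, common to all its members, such that all solutions satisfy
$$\max_i|e_i(t)|_p\le\alpha\Big(\max_i\sup_{[-\tau_{\max},0]}|e_i|_p,\,t\Big)+\beta\Big(\max_i\sum_{k=1}^m|\zeta_{i,k}(0)|_p,\,t\Big)+\gamma(\|w\|_\infty).$$

Given the sets $\mathcal N_{i,k}$, our goal is to decide whether $K$-admissible protocols, with one $K$ for the whole family, can make the family scalable.

## 4. Technical results

### 4.1 Bounded depth is sufficient

Suppose that the depth is at most $D<\infty$. Given $\omega>0$ and $\rho\in(0,1/4]$, we build the protocol in three steps.

**D1.** Choose $\nu_k(i)\in\mathcal N_{i,k}$. The choice is arbitrary for $k<m$, while $\nu_m(i)$ is one step closer to the leader than $i$.

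**D2.** Choose colours $\operatorname{col}(i)\in\{0,\dots,2m\}$ such that $\operatorname{col}(i)\ne\operatorname{col}(\nu_k(i))$ whenever $k<m$ and $\nu_k(i)\ne0$. This is always possible. Any $N'$ agents span at most $mN'$ of these constraints, so one of them is involved in at most $2m$, and induction on $N'$ applies.

**D3.** Define the *level* $\ell_i=(2m+1)(\operatorname{dist}(i)-1)+\operatorname{col}(i)$, and put $\theta_i=\omega\rho^{\ell_i}$. For $j=\nu_k(i)$ set
$$\psi_{ijk}(y)=a_{i,k}\,y,\qquad a_{i,k}=\binom{m+1}{k+1}\theta_i^{k+1},$$
and set all other couplings to zero.

Whenever the chosen neighbour is an agent, the levels satisfy
$$\ell_{\nu_m(i)}<\ell_i,\qquad\ell_{\nu_k(i)}\ne\ell_i\quad(k<m).\tag{4}$$

**Proposition 1.** *There are $\rho,c,C>0$, depending only on $m$, with the following property. Assume A1 and A2, let the depth be at most $D$, and put $\lambda=\frac12\omega\rho^{(2m+1)D}$. If*
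$$\omega\tau_{\max}\le cD^{-2},\qquad L\le c\lambda D^{-2},\tag{5}$$
*then, for every $N$, the protocol D1–D3 gives*
$$\max_i|e_i(t)|_p\le CD^2\big(e^{-\lambda t}X_0+\lambda^{-1}\|w\|_\infty\big),\tag{6}$$
*where $X_0=\max_i\sup_{[-\tau_{\max},0]}|e_i|_p+\max_i\sum_{k=1}^m\lambda^{-k}|\zeta_{i,k}(0)|_p$.*

*Proof.* We first write each agent as a filter. Let $v_{i,k}$ be the delayed measurement used by agent $i$ on layer $k$, minus its undelayed value $e_{\nu_k(i)}-e_i$. Let $\tilde w_i=w_i+\tilde f_i$, and define
$$\Phi_i=\frac{\theta_i}{s+\theta_i},\qquad\Psi_i=\frac s{s+\theta_i},\qquad H_{i,k}=\binom{m+1}{k+1}\Phi_i^{k+1}\Psi_i^{m-k}.$$
Thus $H_{i,m}$ is a low-pass filter, and $H_{i,k}$ is a band-pass filter for $k<m$. Since $s^{m+1}+\sum_ka_{i,k}s^{m-k}=(s+\theta_i)^{m+1}$, variation of constants in (2) gives
$$e_i=\sum_{k=0}^mH_{i,k}e_{\nu_k(i)}+z_i,\qquad z_i=\sum_{k=0}^mH_{i,k}v_{i,k}+\theta_i^{-1}\Phi_i\Psi_i^m\tilde w_i+\eta_i.\tag{7}$$
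Transfer functions act by convolution on $t\ge0$. The free response $\eta_i$ has Laplace transform
$$\frac{s^me_i(0)+\sum_{k\ge1}s^{m-k}\zeta_{i,k}(0)}{(s+\theta_i)^{m+1}}.$$
As $2\lambda\le\theta_i\le\omega$, we have $|\eta_i(t)|_p+\omega^{-1}|\dot\eta_i(t)|_p\le CX_0e^{-\lambda t}$.

*Filter estimates.* We have $\|\Phi_i\|_\lambda=(1-\lambda/\theta_i)^{-1}\le2$ and $\|\Psi_i\|_\lambda\le3$. The identity $\Psi_i\Phi_j=(\theta_j/\theta_i)\Phi_i\Psi_j$ gives
$$\|\Psi_i\Phi_j\|_\lambda\le6\rho^{\ell_j-\ell_i}.\tag{8}$$
The *top path* of $i$ consists of the agents $i,\nu_m(i),\nu_m(\nu_m(i)),\dots$. It has at most $D$ members, and their levels are distinct. Hence $\sum_j\lambda/\theta_j\le1$ along it, and
$$\prod_{j\text{ on a top path}}\|\Phi_j\|_\lambda^{m+1}\le e^{2(m+1)}.\tag{9}$$

*Sum over walks.* The *link* $(j,k)$ leads from $j$ to $\nu_k(j)$. A *walk* $P$ is a finite, possibly empty, sequence of consecutive links that never reaches node $0$. Let $H_P$ be the product of the $H_{j,k}$ along $P$. We claim that, for a suitable $\rho$,
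$$\sum_{P\text{ starting at }i}\|H_P\|_\lambda\le CD^2.\tag{10}$$

Consider a lower link $(j,k)$, followed by top links from $u=\nu_k(j)$ to some $j'$, followed by a lower link from $j'$. The product of these factors has norm at most
$$C\rho^{\Delta(j,j')},\qquad\Delta(j,j'):=\max\{1,|\ell_j-\ell_{j'}|\}.\tag{11}$$
Indeed, the two lower links contain the factors $\Phi_j\Psi_j$ and $\Phi_{j'}\Psi_{j'}$. If $\ell_j\ne\ell_{j'}$, apply (8) to the factor $\Psi$ of the faster agent and the factor $\Phi$ of the slower one. If $\ell_j=\ell_{j'}$, then (4) forces $u\ne j'$, and so $\ell_u>\ell_{j'}=\ell_j$. The top links then contain $\Phi_u$, and we apply (8) to $\Psi_j\Phi_u$. In both cases the remaining factors contribute at most $C$, by (9).

Now let $P$ have $q\ge1$ lower links, leaving the agents $j_1,\dots,j_q$ in this order. We may group these links in pairs as $(1,2),(3,4),\dots$, or as $(2,3),(4,5),\dots$. Apply (9) and (11) to each grouping, and take the geometric mean of the two bounds. This gives
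$$\|H_P\|_\lambda\le C_1^q\prod_{l=1}^{q-1}\rho^{\Delta(j_l,j_{l+1})/2},\tag{12}$$
with $C_1$ independent of $\rho$.

There are at most $D$ choices of $j_1$, at most $m$ layers for each lower link, and at most $D$ choices of the final run of top links. Given the $l$-th lower link, $j_{l+1}$ ranges over a single top path. The levels on that path are distinct, so
$$\sum_{j_{l+1}}\rho^{\Delta(j_l,j_{l+1})/2}\le\sqrt\rho+\frac{2\sqrt\rho}{1-\sqrt\rho}\le5\sqrt\rho .$$
The sum in (10) is therefore at most $CD+D^2\sum_{q\ge1}(mC_1)^q(5\sqrt\rho)^{q-1}$. Fixing $\rho$ with $5mC_1\sqrt\rho\le1/2$ proves (10).

*Delays and nonlinearities.* Let $W(t)=e^{-\lambda t}X_0+\lambda^{-1}\|w\|_\infty$. We may assume $W>0$, since otherwise the solution is zero. Fix $T>0$. For a collection of signals $y$, let $\langle y\rangle$ be the supremum of $|y(t)|_p/W(t)$ over the collection and over $t\in[0,T]$. Since $W(t-t')\le e^{\lambda t'}W(t)$, we have $\langle Hy\rangle\le\|H\|_\lambda\langle y\rangle$.

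Iterate (7). The remainder tends to zero because the series (10) converges, so $e_i=\sum_PH_Pz_{\operatorname{end}(P)}$. Using $\langle\tilde w\rangle\le\lambda+L\langle e\rangle$, we get
$$\langle e\rangle\le CD^2\big(\langle v\rangle+(L/\lambda)\langle e\rangle+1\big).\tag{13}$$
Next differentiate (7). As $\|sH_{i,k}\|_\lambda\le C\omega$ and $L\le\lambda\le\omega$,
$$\langle\dot e\rangle\le C\omega\big(\langle e\rangle+\langle v\rangle+1\big).$$
Each $v_{i,k}(t)$ is a difference of two increments of errors over an interval of length at most $\tau_{\max}$. The part of each increment before time $0$ is at most $2X_0$, and is present only for $t<\tau_{\max}$. Since $\lambda\tau_{\max}\le1$,
$$\langle v\rangle\le C\big(\tau_{\max}\langle\dot e\rangle+1\big).$$
If $c$ in (5) is small, the last two inequalities give $\langle v\rangle\le CcD^{-2}\langle e\rangle+C$. Then (13) becomes $\langle e\rangle\le Cc\langle e\rangle+CD^2$. Decreasing $c$ if needed, and letting $T\to\infty$, proves (6). ∎

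**Remark 2.** Some $\omega$ satisfies (5) whenever $L\tau_{\max}\le\frac12c^2D^{-4}\rho^{(2m+1)D}$. In particular, any $L$ is allowed when there are no delays, and any $\tau_{\max}$ is allowed when $L=0$.

### 4.2 Bounded depth is necessary

**Proposition 2.** *Consider a family of networks satisfying A2, with $K$-admissible protocols and with every $\tilde f_i$ independent of $t$. If the family is scalable, then its depths are uniformly bounded.*

*Proof.* We construct an approximate equilibrium far from the desired solution. For $v\in\mathbb R^N$ and $v_0=0$, put $\bar h_{i,k}(v)=\sum_j\psi_{ijk}(v_j-v_i)$. On $[0,1]^N$ we have $-Kv_i\le\bar h_{i,k}(v)\le K(1-v_i)$. Hence, for $\delta>0$, the map
$$v_i\mapsto v_i+\frac{\bar h_{i,m}(v)+\delta(1-v_i)}{K+\delta}$$
sends $[0,1]^N$ into itself. By Brouwer's theorem it has a fixed point $v$, and $|\bar h_{i,m}(v)|\le\delta$.

The numbers $z_i=1-v_i$ satisfy $\delta z_i\le K\max_{j\in\mathcal N_{i,m}}(z_j-z_i)^+$, and therefore
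$$z_i\le\frac K{K+\delta}\max_{j\in\mathcal N_{i,m}}z_j .$$
If $\operatorname{dist}(i)\ge l$, all top-layer neighbours of $i$ are at distance at least $l-1$. By induction on $l$, it follows that $z_i\le(K/(K+\delta))^l$. Suppose the depths are unbounded. Then, for every $\delta$, some network of the family has an agent with $v_i\ge1/2$.

Let $\xi$ be the first coordinate vector of $\mathbb R^n$, and set
$$\bar e_i=v_i\xi,\qquad\bar\zeta_{i,1}=-\tilde f_i(\bar e_i)-\bar h_{i,0}(v)\xi,\qquad\bar\zeta_{i,k}=-\bar h_{i,k-1}(v)\xi\quad(2\le k\le m).$$
With $w=0$, this constant state satisfies (2), except that the equation for $\zeta_{i,m}$ has a residual of norm at most $\delta$. Start a solution from this constant history. By Gronwall's inequality, each of its components stays within $\delta te^{(L+2K+1)t}$ of its initial value. Definition 1 thus gives
$$\tfrac12-\delta te^{(L+2K+1)t}\le\alpha(1,t)+\beta(L+mK,t)$$
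for all $\delta,t>0$. Letting $\delta\to0$ and then $t\to\infty$ yields a contradiction. ∎

Propositions 1 and 2, together with Remark 2, give the following characterization.

**Corollary 1.** *Consider a family satisfying A1 and A2. Suppose either that $L=0$, or that $\tau_{\max}=0$ and the $\tilde f_i$ are independent of $t$. The family can be made scalable by $K$-admissible protocols, for some $K$, if and only if its top layers have uniformly bounded depth.*

### 4.3 The cost of depth

The rate in Proposition 1 is exponentially small in $D$. We now show that such a loss can be forced even when every layer is a path to the leader.

The *opposed paths* network has $N=D$ scalar agents, $\tilde f_i=0$ and no delays. Its neighbour sets are
$$\mathcal N_{i,m}=\{i-1\},\qquad\mathcal N_{i,k}=\{i+1\}\quad(k<m),$$
where both $0$ and $D+1$ denote the leader. The couplings are linear, with arbitrary gains $a_{i,k}\ge0$.

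Add an error signal to the top-layer measurement of agent 1, and let $U_i(s)$ be the transfer function from this signal to $e_i$. For an asymptotically stable closed loop, define the *amplification*
$$M:=\max_i\sup_{\operatorname{Re}s\ge0}|U_i(s)|.$$
Since $U_i(0)=1$, we have $M\ge1$. Note also that the closed loop is observable from the errors $e_i$. Thus, if all errors are $O(e^{-\lambda t})$ for every initial state, all eigenvalues have real part at most $-\lambda$.

**Proposition 3.** *Let $m\ge2$ and $0<\varepsilon\le1/4$, and consider the opposed paths network.*

*(i) For any stabilizing gains $a_{i,k}\ge0$ with $a_{i,m}\le\omega^{m+1}$, the smallest modulus $\lambda_*$ of a closed-loop eigenvalue satisfies*
$$\lambda_*\le(m+1)D\,\omega\,\exp\Big(-\frac{cD}{(\log2M)^{1+\varepsilon}}\Big).\tag{14}$$

*(ii) The gains D1–D3 satisfy $a_{i,m}\le\omega^{m+1}$ and $M\le C$, and place all eigenvalues in $\operatorname{Re}s\le-\omega e^{-CD}$.*

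*Proof of (i).* We attach two frequency scales to each position on the path. We then show that one of them must drop along every block of $O(\log 2M)$ agents.

*Transfer matrices.* The characteristic polynomial has degree $(m+1)D$ and constant term $\prod_ia_{i,m}$. Hence $a_{i,m}>0$ and $\lambda_*\le\omega$. Define
$$\mu_i=\frac{s^{m+1}}{a_{i,m}},\qquad g_i=\frac1{a_{i,m}}\sum_{k<m}a_{i,k}s^{m-k},\qquad T_i=\begin{pmatrix}1+\mu_i&\mu_i\\g_i&g_i\end{pmatrix}.$$
Put $U_0=1$, $U_{D+1}=0$ and $y_i=U_{i-1}-U_i$. The closed-loop equations are $y_i=\mu_iU_i+g_iy_{i+1}$, that is,
$$(U_{i-1},y_i)=(U_i,y_{i+1})T_i.$$
By Cramer's rule, $1/U_D=\prod_\sigma(1-s/\sigma)$, where $\sigma$ runs over the eigenvalues.

For $s=r>0$, backward induction from $y_{D+1}=U_D>0$ shows that $U_i$ and $y_i$ are positive for $1\le i\le D$. The ratios $\chi_i=y_{i+1}/U_i$ satisfy
$$\chi_D=1,\qquad U_{i-1}/U_i=1+\mu_i+g_i\chi_i,\qquad\chi_{i-1}=1-U_i/U_{i-1}.$$
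Hence each $\chi_i$ is nondecreasing in $r$, and each $U_i$ with $1\le i\le D$ decreases strictly from $1$ to $0$. Also $U_i(\omega)\le2^{-i}$, since $\mu_j(\omega)\ge1$.

In the right half-plane cut along $[R,\infty)$, the cut has harmonic measure $\frac2\pi\arcsin(r/R)$ at $r\in(0,R)$. The two-constants theorem therefore gives
$$\log U_i(r)\le\log M+\frac{2r}{\pi R}\log U_i(R),\qquad0<r<R.\tag{15}$$

Let $(F_i,B_i)^{\mathsf T}$ be the first column of $T_i\cdots T_1$. For $a<b$, let $G$ be the upper left entry of $T_b\cdots T_{a+1}$. These polynomials have nonnegative coefficients. Since $m\ge2$, both $F_i$ and $G$ are $1+O(s^3)$. From $U_iF_i+y_{i+1}B_i=U_0=1$ and nonnegativity of the entries,
$$G(r)F_a(r)\le F_b(r)\le1/U_b(r),\qquad r>0.\tag{16}$$
Let $G_{21}$ be the lower left entry of $T_b\cdots T_{a+1}$. Then $U_a=GU_b+G_{21}y_{b+1}$, so $U_aF_b=G-y_{b+1}(GB_b-G_{21}F_b)$. As $\det T_i=g_i$, this reads
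$$U_aF_b=G-E,\qquad E:=y_{b+1}B_a\prod_{i=a+1}^bg_i.\tag{17}$$

*The two scales.* Put $\kappa=2+2\varepsilon$, and fix angles $\pi/\kappa<\varphi<\varphi'<\pi/2$. Let $\Lambda\ge\max\{1,\log2M\}$ be a parameter; no constant below depends on it. Define $R_i$ and $Y_i$ by
$$U_i(R_i)=e^{-\Lambda},\qquad Y_i=\int_0^\infty r^{-1-\kappa}\log F_i(r)\,dr .$$
Then $R_i$ is nonincreasing in $i$, and $Y_i$ is nondecreasing. Set $Q=\lceil C_2\Lambda\rceil$ and $\delta=c_2\Lambda^{-\varepsilon}$. We claim that $C_2\ge2$, $c_2\le1$ and $\Lambda\le C\log2M$ can be chosen so that
$$R_b\le R_a/2\quad\text{or}\quad Y_b\ge(1+\delta)Y_a\qquad\text{whenever }a\ge1,\ b=a+Q\le D.\tag{18}$$

Suppose both alternatives fail. They are invariant under rescaling $s$, so we may assume $R_a=2$. Then $U_b(1)>e^{-\Lambda}$, and (16) gives
$$G(1)\le F_b(1)\le e^\Lambda,\qquad\int_0^\infty r^{-1-\kappa}\log G(r)\,dr\le\delta Y_b.\tag{19}$$

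*The term $E$ is small.* We have $E=U_b\chi_bB_a\prod g_i$. For $0<r\le1$, we also have $g_i(r)\le rg_i(1)$ and $U_b(r)\le1$, while $\chi_b$ and $B_a$ are nondecreasing. Moreover, $E(1)\le G(1)$ by (17). Hence
$$0\le E(r)\le r^QE(1)/U_b(1)\le r^Qe^{2\Lambda}.$$
On the right half of the unit disc, (17) gives $|E|\le(1+M)e^\Lambda\le e^{2\Lambda}$.

Apply the two-constants theorem in the two quarter discs. The harmonic measure of $[0,3/4]$ is bounded below by a positive constant on $\{|s|\le1/2,\ |\arg s|\le\varphi'\}$. So $|E|\le e^{2\Lambda}(3/4)^{cQ}$ there. For $C_2$ large,
$$|E(s)|\le1/4\qquad\text{if }|s|\le1/2,\ |\arg s|\le\varphi'.\tag{20}$$

*Counting zeros.* For $r=2^{-j}$ with $j\ge2$, let $n_j$ be the number of zeros of $F_b$ with $r/2<|s|\le r$ and $|\arg s|\le\varphi$. By stability, $U_a$ has no poles there. So (17) shows that these are also zeros of $G-E$.

If $G(r)\le3/2$, then $|G-E-1|\le3/4$ on this set, and $n_j=0$. Otherwise, apply Jensen's bound on $\{r/4<|s|<2r,\ |\arg s|<\varphi'\}$. On this domain $|G-E|\le2G(2r)$, and $(G-E)(r)\ge3/4$. In both cases $n_j\le C\log G(2r)$. Let $Z$ be the quantity of Lemma 1 for $F_b$. Summing over $j$, and using (19) and the monotonicity of $G$, we get
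$$Z\le C\delta Y_b.\tag{21}$$

*Growth of $F_b$.* Let $A=\max\{\Lambda,\ \sup_{0<r\le1}r^{-2}\log F_b(r)\}$. We have three bounds.

* For $r\le A^{-1/2}$, $\log F_b(r)\le2(r\sqrt A)^3$, because $F_b(A^{-1/2})\le e$ and $F_b=1+O(s^3)$ has nonnegative coefficients.
* For $A^{-1/2}\le r\le1$, $\log F_b(r)\le Ar^2$.
* For $r>1$, $\log F_b(r)\le\pi\Lambda r$, by (16) and by (15) at the points $1<r$.

Integrating gives $Y_b\le CA^{\kappa/2}$. Lemma 1 and (21) now yield
$$A\le C\Lambda+C\delta^{2/\kappa}\Lambda^{1-2/\kappa}A=C\Lambda+Cc_2^{2/\kappa}A .$$
For $c_2$ small, it follows that $A\le C_3\Lambda$, with $C_3\ge1$.

*The contradiction.* For $0<r\le1/2$, (17) and (20) give $U_a(r)\ge\frac34e^{-C_3\Lambda r^2}$. On the other hand, (15) with $R=2$ gives $U_a(r)\le Me^{-\Lambda r/\pi}$. At $r=1/(2\pi C_3)$ these imply $\Lambda<4\pi^2C_3\log2M$. Choosing $\Lambda=4\pi^2C_3\log2M$ therefore proves (18).

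*Counting blocks.* We return to the original scale. Let $r_0=\lambda_*/((m+1)D)$, so that $\omega/r_0\ge3$. If $D<2Q$, then $D/Q\le C\delta^{-1}\log(\omega/r_0)$ holds trivially. We show that it also holds for $D\ge2Q$.

The product formula for $U_D$ gives $\log F_D(r)\le-\log U_D(r)\le r/r_0$. Hence $R_D\ge r_0$. It also gives $\log F_D(r)\le2(r/r_0)^3$ for $r\le r_0$, and so $Y_D\le Cr_0^{-\kappa}$. At the other end, $U_Q(\omega)\le2^{-Q}\le e^{-\Lambda}$ gives $R_Q\le\omega$, and $F_1(r)\ge1+(r/\omega)^{m+1}$ gives $Y_Q\ge c\omega^{-\kappa}$.

Apply (18) with $a=Q,2Q,\dots$. The first alternative can occur at most $\log_2(\omega/r_0)$ times, and the second at most $C\delta^{-1}\log(\omega/r_0)$ times. Therefore
$$D\le CQ\delta^{-1}\log(\omega/r_0)\le C(\log2M)^{1+\varepsilon}\log(\omega/r_0),$$
which is (14).

*Proof of (ii).* The bound on the gains follows from D3, and the bound on the eigenvalues from (6). By (7), $U_i=H_{1,m}\sum_PH_P$, where $P$ runs over the walks from $i$ to agent 1. At most one of these has no lower link.

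For the others, fix $s\neq0$ with $\operatorname{Re}s\ge0$. In the second grouping used for (12), the first lower link $(j_1,k_1)$ is unpaired. Hence $|H_P(s)|$ is at most the right side of (12) times $|H_{j_1,k_1}(s)|^{1/2}$. Now
$$|H_{j,k}(s)|\le C\min\{|s|/\theta_j,\ \theta_j/|s|\}\qquad(k<m),$$
so the extra factors sum to at most $C$ along a top path. This removes the factor $D$ that came from the choice of $j_1$. The other factor $D$ disappears because the endpoint of $P$ is fixed. Thus $M\le C$. ∎

**Corollary 2.** *Let $m\ge2$ and $0<\varepsilon\le1/4$. Suppose that the opposed paths network has gains in $[0,1]$ and that, for some $\Gamma,\lambda>0$, all solutions with $w=0$ satisfy*
$$\max_i|e_i(t)|\le\Gamma e^{-\lambda t}\Big(\max_i|e_i(0)|+\max_i\sum_k|\zeta_{i,k}(0)|\Big).$$
*Then $\Gamma/\lambda\ge\exp(cD^{1/(2+\varepsilon)})/((m+1)D)$.*

*Proof.* Take $\zeta_{1,m}(0)=a_{1,m}$, with all other initial values zero. The Laplace transform of $e_i$ is then $U_i$, so $M\le\Gamma/\lambda$. Also $\Gamma\ge1$ and $\lambda_*\ge\lambda$. Thus (14) with $\omega=1$ gives $D\le C\big(\log((m+1)D\Gamma/\lambda)\big)^{2+\varepsilon}$. ∎

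**Remark 3.** Assumption A1 cannot be dropped, even for one agent on one layer. In the opposed paths network, delete the link of agent $D$ on layer $m-1$. The characteristic polynomial is $(F_D+B_D)\prod_ia_{i,m}$, and $B_D$ is a multiple of $g_D$, which is now $O(s^2)$. The coefficient of $s$ therefore vanishes, and no linear gains of any sign stabilize the network.

## 5. Application

**Robot dynamics.** We consider a formation of unicycles on concentric circles, as in [1]. After feedback linearization, the hand position of robot $i$ obeys
$$\dot x_i=v_l(t)+u_i+\bar d_i+w_i,$$
where $v_l$ is the reference velocity and $\bar d_i$ is a ramp. Thus $m=2$ and $L=0$. If $v_l$ is affine in $t$, the robots need not know it, since omitting it only adds a ramp to $\bar d_i$.

**Protocol design.** Take $D$ circles, each with at least three robots, and give each robot one link per layer:

* on layer 0, to the robot ahead of it on its circle;
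* on layer 1, to the robot behind it;
* on layer 2, to a robot on the next circle inwards, or to the leader if it lies on the first circle.

Layers 0 and 1 are disjoint unions of leaderless directed cycles, and the depth is $D$. By Proposition 1, for any fixed $D$ and $\tau_{\max}$, the protocol D1–D3 with small $\omega$ rejects ramps and is scalable, whatever the number of robots on each circle. By Proposition 2, if the number of circles grows without bound, no $K$-admissible protocols are scalable. This remains true if every robot is also linked to the leader on layers 0 and 1.

**Comparison with the contraction conditions.** Even without delays, the conditions of [1] cannot hold on this topology. Let $\bar A_{ij}$ be the blocks of the Jacobian of (2) at the desired solution, and let $a_{i,k}$ be the slopes of the couplings there. Condition C2 of [1] requires invertible matrices $S_i$ such that
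$$\mu_p(S_i\bar A_{ii}S_i^{-1})+\sum_{j\ne i}\|S_i\bar A_{ij}S_j^{-1}\|_p<0,$$
where $\mu_p$ is the matrix measure. This makes $\bar A_{ii}$ Hurwitz, so $a_{i,0}a_{i,1}>a_{i,2}>0$. It also gives
$$\|S_i(\mathrm i\omega_iI-\bar A_{ii})^{-1}\bar A_{ij}S_j^{-1}\|_p<1$$
for every $j\ne i$ and every real $\omega_i$.

Take $\omega_i=\sqrt{a_{i,1}}$, let $j$ be the robot ahead of $i$, and multiply these matrices around one circle. The product has norm less than one. Yet it has the eigenvalue
$$\prod_i\left.\frac{a_{i,0}s^2}{s^3+a_{i,0}s^2+a_{i,1}s+a_{i,2}}\right|_{s=\mathrm i\omega_i}=\prod_i\frac{a_{i,0}a_{i,1}}{a_{i,0}a_{i,1}-a_{i,2}}>1,$$
a contradiction. Hence C2 fails for all gains, all $p$ and all $S_i$. The same argument applies to the corresponding condition in [2].

## 6. Conclusions

Under the assumptions of Corollary 1, the existence of a scalable multiplex protocol depends only on the depth of the top layer. The lower layers need only give each agent one neighbour. The guaranteed rate of our protocol is exponentially small in the depth, and its constants have not been optimized. For $m\ge2$ and bounded amplification, the exponential order is optimal in the worst case among linear nonnegative couplings with bounded gains. The lower bound does not cover $m=1$ or gains of both signs, and we have not characterized the usable topologies when A1 fails.
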